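# A Sharp Computational Limit for Regression with Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minima of least squares under nonconvex sparsity constraints can be far more accurate than the Lasso, and greedy homotopy methods such as RepLasso try to obtain part of this gain cheaply. We ask how much of it any efficient method can guarantee. For an $n\times p$ Gaussian design and sparsity $k$ a power of $p$, we determine the smallest error that a polynomial-time estimator can guarantee for all sparse signals on the same design. This error has an explicit formula and is attained by stopping the ordinary Lasso homotopy at an explicit point. It is finite exactly when $n/(k\log(p/k))$ exceeds the Donoho–Tanner constant $2e$, whereas global minima have finite error at every ratio. Knowing that each of $k$ given groups holds one relevant variable does not change the answer. The lower bound is a reduction from sparse PCA with a negative spike along a nonnegative vector. It assumes that this problem cannot be solved efficiently from $O(k\log k)$ samples, which we prove for low-degree polynomial estimators. For a signal fixed before the design is drawn, the same reduction gives the sharp constant $2$.

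## 1 Introduction

Consider the linear model
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $X$ is $n\times p$ and $\beta^*$ has at most $k$ nonzero entries. Prior knowledge about $\beta^*$ is often imposed by solving
$$\min_\beta\ \|y-X\beta\|^2\quad\text{s.t.}\quad\Omega(\beta)\le\tau.\tag{P}$$
With $\Omega=\|\cdot\|_1$ this is the Lasso, whose solutions can be followed in $\tau$ by the homotopy method [12, 16]. With $\Omega=\|\cdot\|_0$ it is best subset selection.

Wauthier and Donnelly [20] introduced a nonconvex $\Omega$ that favors one representative per group of variables, together with a greedy homotopy, RepLasso. They proved that RepLasso finds the global minima of (P) under a nestedness assumption, and gave conditions under which it selects variables no worse than the Lasso. Their work leaves a basic question open. Can an efficient method use a nonconvex constraint to obtain a strictly better guarantee than the Lasso?

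We answer this question for standard Gaussian designs and squared estimation error. The guarantee of main interest is the fixed-design one: $X$ is drawn once, and the method must work for every sparse $\beta^*$. Suppose that $2k\log(p/k)/n\to a$. Let $b_a\in(0,1)$ solve $I(b)=a$, where
$$I(b)=b-1-\log b,\qquad R(a,b)=\begin{cases}\dfrac{a}{b(b-a)}&\text{if }b>a,\\[2mm] \infty&\text{otherwise.}\end{cases}\tag{2}$$
We prove that the Lasso guarantees squared error $\sigma^2R(a,b_a)$ and that, under a hardness assumption, no polynomial-time estimator guarantees less. Since $b_a>a$ exactly when $a<1/e$, efficient estimation with bounded error is possible above
$$n=2e\,k\log(p/k)$$
and impossible below it. The constant $2e$ is known from counting faces of random polytopes [10]. Our result identifies it as a limit on computation.

The hardness assumption contains no sharp constant. It says that $O(k\log k)$ samples are too few for a sparse PCA problem that appears to need polynomially more. The constants come from two constructions. First, among the many sparse signals there are some whose energy is shrunk by the design by a factor close to $b_a$, and such a signal can be planted almost without changing the law of $X$. Second, once the marginal correlations of the true variables fall below $\sqrt{2\log(p/k)}$, a sparse PCA instance can be hidden among the irrelevant variables with similar correlations.

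Section 2 reviews earlier work, and Section 3 fixes the setting and the assumption. Section 4 presents the reduction. Section 5 compares efficient estimators with the Lasso, and Section 6 concludes. The remaining proofs are in the Supplementary Material.

## 2 Related Research

Donoho and Tanner [10] showed that, for $k\ll p$, noiseless $\ell_1$ minimization recovers a fixed signal from about $2k\log(p/k)$ Gaussian measurements and all signals from about $2ek\log(p/k)$. The Lasso error $a/(1-a)$ for a fixed signal is the sparse limit of the noise sensitivity of Donoho, Maleki and Montanari [9]. The number $b_a$ is the sparse limit of a restricted eigenvalue bound of Blanchard, Cartis and Tanner [4]. When $k/p$ is a positive constant, nonconvex shrinkage does improve on the fixed-signal $\ell_1$ threshold [8].

For a fixed signal, exhaustive search needs fewer samples than known efficient methods [17]. Gamarnik and Zadik [13] found an overlap gap below a small multiple of $k\log p$. Bandeira et al. [2] proved a low-degree lower bound for detection, with a constant that approaches $2$ as $\log k/\log p\to0$. We know of no earlier evidence that standard Gaussian designs are hard anywhere between $2$ and $2e$.

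Existing reductions concern other regimes. Those of Zhang, Wainwright and Jordan [22] and of Gupte, Vafa and Vaikuntanathan [14] produce ill-conditioned designs or unidentifiable signals. Negatively spiked sparse PCA was used by Brennan and Bresler [5] for mixtures of regressions, and by Ding et al. [11] for certifying restricted isometry. The closest reductions to ours are those of Kelner et al. [15] and of Buhai, Ding and Tiegel [7]. They obtain a $k$ versus $k^2$ gap for regression with an unknown correlated covariance. Our design has independent entries, and the bounds match in the constant.

We borrow several techniques: comparison of planted and null laws by moments [1, 17], rejection sampling inside reductions [6], the cumulant bound of Schramm and Wein [18], and arguing by continuity along the Lasso path [21].

## 3 Structured Problems on Gaussian Designs

Fix $a,\alpha>0$, let $k\to\infty$, and put
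$$m=\lceil k^\alpha\rceil,\qquad p=km,\qquad \ell=\log m,\qquad n=\lceil 2k\ell/a\rceil .$$
The entries of $X$ are independent $\mathcal N(0,1)$ variables, independent of $w$. The norm $\|\cdot\|$ is Euclidean. We treat two families of *admissible* supports.

- In the **free** case, every set of $k$ variables is admissible.
- In the **grouped** case, the variables are split into $k$ known groups of equal size. A set is admissible if it has one element in each group.

Let $\Theta$ be the set of vectors supported within an admissible set. For a possibly randomized estimator $\hat\beta$, write
$$e_R(\beta^*,X)=\Pr\big(\|\hat\beta-\beta^*\|^2>R\sigma^2\,\big|\,X\big).$$
The estimator *attains $R$ uniformly* if $\sup_{\beta^*\in\Theta}e_R(\beta^*,X)\to0$ in probability. It *attains $R$ pointwise* if $\sup_{\beta^*\in\Theta}\mathbb E\,e_R(\beta^*,X)\to0$.

In the grouped case, with partition $\mathcal G$, the constraint function of [20] is
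$$\Omega_{\theta,\mathcal G}(\beta)=\|\beta\|_1+\frac{\theta}{m-1}\sum_{G\in\mathcal G}\ \sum_{i<j\in G}\min(|\beta_i|,|\beta_j|).$$
A standard argument shows that global minima have bounded error for every $a$.

**Proposition 1 (Global Minima).** *Every $R>4/b_{2a}$ is attained uniformly by best subset selection of size $k$. In the grouped case it is also attained uniformly by any global minimum of (P) with $\Omega=\Omega_{\theta,\mathcal G}$, $\theta\ge p$ and $\tau=\|\beta^*\|_1$.*

**A Hardness Assumption.** An *efficient algorithm* is a sequence of randomized procedures, one for each $k$, of size and running time polynomial in $k$. As is customary for Gaussian inputs, we ignore finite precision.

Fix $\gamma>0$ and $\kappa\in(0,1)$, and let $M=\lceil k^\gamma\rceil$. In the *spike problem*, $S$ is a uniformly random admissible subset of $kM$ variables and $u=\mathbf 1_S/\sqrt k$. One observes a matrix $Z$ with $N$ independent rows drawn from
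$$\mathcal N(0,\ I-\kappa uu^\top).$$

- **H:** For all constants $\gamma,C>0$ and $\kappa\in(0,1)$, every efficient algorithm that maps $N\le Ck\log k$ rows to a vector $\hat u$ with $\|\hat u\|\le1$ has $\langle\hat u,u\rangle\to0$ in probability.

There is one version of **H** for each family, and each is used for regression in the same family. The grouped version implies the free one, by permuting coordinates.

In [11, 15] the entries of $u$ have random signs, and hardness is conjectured up to about $k^2$ samples when the dimension is large enough. Assumption **H** concerns far fewer samples, but it fixes the signs, which can only help an algorithm. We therefore check it directly against polynomial estimators.

**Proposition 2 (Low-Degree Hardness).** *In either family, suppose that $ND^4=o(k\min(k,M))$. Then every polynomial map $f$ of degree at most $D$ satisfies*
$$\big(\mathbb E\langle f(Z),u\rangle\big)^2\le\frac{1+o(1)}{M}\,\mathbb E\|f(Z)\|^2 .$$

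A constant map already achieves the factor $1/M$. So for every $\gamma$ there is a $c>0$ such that polynomials of degree $k^c$ gain nothing, even from $k^{1+c}$ samples.

## 4 Embed: A Reduction to Sparse Regression

In this section $\sigma=1$. For $b\in(0,1]$ and $\rho>0$, define a law $\mathbb P_b$ on triples $(v,X,y)$ as follows. The vector $v$ has a uniformly random admissible support, with entries $\pm k^{-1/2}$ of independent uniform signs. Given $v$, the rows of $X$ are independent $\mathcal N(0,I-(1-b)vv^\top)$, and $y=\rho Xv+w$.

For $b=1$ this is model (1) with $\beta^*=\rho v$. For $b<1$ the design shrinks the signal. Down to $b_a$, this leaves no trace in $X$.

**Proposition 3 (Quiet Planting).** *If $b_a<b\le1$, the total variation distance between the law of $X$ under $\mathbb P_b$ and the standard Gaussian law tends to zero.*

The algorithm Embed turns a spike instance into an instance of $\mathbb P_b$, in a one-sided sense that suffices for a lower bound. Put
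$$\nu=\frac{\rho^2b^2}{a(1+\rho^2b)},\qquad \kappa=1-\frac{b}{1+\rho^2b}.$$
Then $\nu<1$ exactly when $\rho^2<R(a,b)$. Suppose this holds, and let $0<\gamma<\alpha(1-\nu)$. Choose constants $\delta,\eta\in(0,1)$ with
$$\gamma/\alpha<\delta,\qquad \nu+2\sqrt{\nu\eta/\alpha}<1-\delta,\tag{3}$$
and set
$$k_0=\lceil k^{1-\eta}\rceil,\qquad k_1=k-k_0,\qquad \pi=m^{\delta-1},\qquad \kappa'=\frac{\kappa k_1}{k-\kappa k_0}\le\kappa .$$

The input $Z$ is a spike instance with sparsity $k_1$, parameters $\gamma,\kappa$, and $n-2$ rows. Embed supplies the other $k_0$ true variables itself. This is necessary because a few true variables of a regression problem are exposed by unusually large marginal correlations.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. Given numbers $t,t',z_*$, let $\psi\varphi$ be the density of $\mathcal N((t,t'),I_2)$ conditioned on $\{z\le z_*,\ z'\le\ell\}$. With $\Phi$ the normal distribution function,
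$$\psi(z,z')=\frac{e^{tz-t^2/2}\,\mathbf 1\{z\le z_*\}}{\Phi(z_*-t)}\cdot\frac{e^{t'z'-t'^2/2}\,\mathbf 1\{z'\le\ell\}}{\Phi(\ell-t')}.$$

> **Algorithm EMBED$(Z)$**
>
> **Stage 1 (response).** Draw $y\sim\mathcal N(0,(1+\rho^2b)I_n)$ and set $t=\rho b\|y\|/\big((1+\rho^2b)\sqrt k\big)$.
>
> **Stage 2 (exposed variables).** Let $S_0$ be a random $k_0$-subset of a random admissible set. Draw $k$ numbers from $\mathcal N(t,1)$. Use the $k_0$ largest, in random order, as the first row of the columns in $S_0$, and call the smallest of these $z_*$. Draw the other $n-1$ rows of these columns from $\mathcal N(0,I-\frac\kappa k\mathbf 1\mathbf 1^\top)$, and let $s\in\mathbb R^{n-1}$ list their row sums. Set $t'=\kappa\|s\|/(k-\kappa k_0)$. Abort if $\sup\psi>1/\pi$.
>
> **Stage 3 (hidden variables).** Replace $Z$ by $\sqrt{\kappa'/\kappa}\,Z+\sqrt{1-\kappa'/\kappa}\,Z'$, with $Z'$ standard Gaussian. In the free case there is one *pool*, the complement of $S_0$; it receives all of $Z$, and $j=k_1$. In the grouped case each group that misses $S_0$ is a pool; it receives one group of $Z$, and $j=1$. For each pool $P$:
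>
> 1. Draw $B\sim\mathrm{Bin}(|P|-j,\pi)$ and mark $j+B$ random positions of $P$.
> 2. Place the received columns of $Z$ at distinct random marked positions, as rows $3,\dots,n$. Abort if there are too few. Fill the rest of these rows with standard Gaussians.
> 3. Draw rows 1 and 2 of each column independently, from $\psi\varphi$ if it is marked and from $(1-\pi\psi)\varphi/(1-\pi)$ otherwise.
>
> Columns that lie neither in $S_0$ nor in a pool are standard Gaussian.
>
> **Stage 4 (assembly).** In the columns outside $S_0$, apply to rows $2,\dots,n$ an orthogonal map taking the first basis vector of $\mathbb R^{n-1}$ to $-s/\|s\|$. Then apply to all columns an orthogonal map taking $e_1$ to $y/\|y\|$. Multiply the columns by independent random signs. Return the resulting $X$, and $y$.

Both densities in Stage 3 can be sampled by rejection, so Embed is efficient. Let $S_1$ be the set of positions that received the support of $u$. Let $v$ be supported on $S_0\cup S_1$, with entries $\pm k^{-1/2}$ given by the signs of Stage 4. The algorithm does not know $v$.

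**Theorem 1 (Embed).** *Let $\rho^2<R(a,b)$ and $0<\gamma<\alpha(1-\nu)$. Uniformly over events $\mathcal E$, the triple produced by Embed satisfies*
$$\mathbb P_b(\mathcal E)\le\frac{1}{1-\kappa}\Pr\big((v,X,y)\in\mathcal E\big)+o(1).\tag{4}$$
*Consequently, let $R<\rho^2$, and suppose that an estimator has $\mathbb P_b(\|\hat\beta-\rho v\|^2\le R)\ge\epsilon$. Then one call to it yields $\hat u$ with $\|\hat u\|\le1$ and*
$$\langle\hat u,u\rangle\ge\sqrt{1-R/\rho^2}-o(1)$$
*with probability at least $(1-\kappa)\epsilon-o(1)$.*

*Proof.* Both laws arise by applying random column signs to an instance with $v=\mathbf 1_S/\sqrt k$, so it suffices to compare such instances. We modify $\mathbb P_b$ in three steps and then show that Embed samples from the result.

*Step 1: the first row.* Under $\mathbb P_b$, the response has the law used in Stage 1 and is independent of $S$. Given $y$ and $S$, the rows of $X$ are independent Gaussians with means $\frac{\rho b}{1+\rho^2b}y_iv$ and covariance $I-\kappa vv^\top$. Rotate $\mathbb R^n$ so that $y/\|y\|$ becomes $e_1$. The rows stay independent with the same covariance. The first has mean $t\mathbf 1_S$ and the others are centered.

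Replace the covariance of the first row by $I$. The density of $\mathcal N(0,1-\kappa)$ is at most $(1-\kappa)^{-1/2}$ times that of $\mathcal N(0,1)$. Hence the old law is at most $(1-\kappa)^{-1/2}$ times the new one.

*Step 2: the exposed variables.* Let $S_0$ hold the $k_0$ elements of $S$ with the largest first-row entries, and let $S_1=S\setminus S_0$. The set $S_0$ and its columns have the law used in Stage 2. Condition on them and on $y$. Then $S_1$ is uniform among the admissible completions of $S_0$. Its first-row entries are independent $\mathcal N(t,1)$ variables conditioned to be at most $z_*$.

Put $u_1=\mathbf 1_{S_1}/\sqrt{k_1}$. By Gaussian conditioning, the other $n-1$ rows, restricted to the complement of $S_0$, are independent with means and covariance
$$-\frac{\kappa s_i}{k-\kappa k_0}\mathbf 1_{S_1}\qquad\text{and}\qquad I-\kappa'u_1u_1^\top .$$
Rotate these rows so that $-s/\|s\|$ becomes the first basis vector. Row 2 then has mean $t'\mathbf 1_{S_1}$, and rows $3,\dots,n$ are centered. Replace the covariance of row 2 by $I$. This costs another factor of at most $(1-\kappa)^{-1/2}$.

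*Step 3: truncation.* With probability $1-o(1)$,
$$t^2=(2\nu+o(1))\ell,\qquad t\le z_*\le t+\sqrt{2\eta\log k},\qquad t'\ell\le1 .$$
The first claim is concentration of $\|y\|$. For the second, about half of the $k$ draws exceed $t$, while the expected number exceeding $t+\sqrt{2\eta\log k}$ is $o(k_0)$. The third follows from $\|s\|^2\le2nk_0$, which gives $t'=O(k^{-\eta/2}\sqrt\ell)$. On this event,
$$\log\sup\psi\le \tfrac12t^2+t\sqrt{2\eta\log k}+O(1)\le\big(\nu+2\sqrt{\nu\eta/\alpha}+o(1)\big)\ell .$$
By (3), $\sup\psi\le1/\pi$ for large $k$, so Stage 2 does not abort.

Now condition the row-2 entries on $S_1$ to be at most $\ell$. This changes the law by at most $ke^{-(\ell-1)^2/2}=o(1)$ in total variation. Given $S_1$, the resulting law outside $S_0$ has the following description. The top two entries are independent across columns, with density $\psi\varphi$ on $S_1$ and $\varphi$ elsewhere. Independently of them, the other $n-2$ rows are independent $\mathcal N(0,I-\kappa'u_1u_1^\top)$.

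*Step 4: the hidden variables.* A pool receives $j\lceil k_1^\gamma\rceil=o(jm^\delta)$ columns, while $\mathbb EB=(1+o(1))jm^\delta$. By a Chernoff bound and a union bound over pools, Stage 3 aborts with probability $o(1)$. Up to this error we may treat each $B$ as an unconditioned binomial.

The $j$ true columns of a pool land at uniformly random positions. Given these positions, the other marked positions form a uniformly random subset of binomial size. Each other position is therefore marked independently with probability $\pi$. Its top two entries have density
$$\pi\psi\varphi+(1-\pi\psi)\varphi=\varphi,$$
independently across columns. The true columns are all marked, so their top entries have density $\psi\varphi$.

After the mixing in Stage 3, the rows of $Z$ have covariance $I-\kappa'uu^\top$. Its columns outside the support of $u$ are standard Gaussian and independent of the rest. Rows $3,\dots,n$ therefore have the required law given $S_1$, whatever the marks are. This is the law of Step 3. Stage 4 undoes the two rotations, which proves (4).

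For the last claim, suppose $\|\hat\beta-\rho v\|^2\le R<\rho^2$. Then $\hat v=\hat\beta/\|\hat\beta\|$ satisfies $\langle\hat v,v\rangle\ge\sqrt{1-R/\rho^2}$. Obtain $\hat u$ by undoing the signs and restricting $\hat v$ to the positions that received $Z$. Then
$$\langle\hat v,v\rangle\le\sqrt{k_0/k}+\sqrt{k_1/k}\,\langle\hat u,u\rangle,$$
and the claim follows from (4). ∎

## 5 Comparing Efficient Estimators and the Lasso

Let $\hat\beta(\lambda)$ minimize $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$, and let $r(\lambda)=y-X\hat\beta(\lambda)$. Follow the homotopy from $\lambda=\infty$ and stop at
$$\hat\lambda=\sup\{\lambda>0:\ \lambda\le t_*\|r(\lambda)\|\},\qquad t_*=\sqrt{2\ell}+1 .$$
If the set is empty, put $\hat\lambda=0$ and take the end of the path. We call $\hat\beta(\hat\lambda)$ the *stopped Lasso*. It is a square-root Lasso solution [3], and it uses neither $\sigma$ nor the groups.

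The ratio $\lambda/\|r(\lambda)\|$ is nondecreasing in $\lambda$. So $\hat\lambda$ can be found by bisection over convex programs, even if the path has many segments.

**Theorem 2 (Lasso Guarantee).** *The stopped Lasso attains every $R>R(a,b_a)$ uniformly and every $R>R(a,1)$ pointwise.*

*Proof sketch.* Let $h=\hat\beta(\lambda)-\beta^*$ and $b<b_a$. The key inequality is $\|Xh\|^2\ge bn\|h\|^2$. It holds for all $k$-sparse vectors, but $h$ may involve up to $n$ false variables. Each false variable has correlation at least $t_*$ with the normalized residual. The improbability of this outweighs the number of ways to choose the variable, so equality cannot occur before the path stops. The inequality holds at $\lambda=\infty$, and by continuity it holds at $\hat\lambda$. The optimality conditions then give (2). The full proof is in Appendix C.

**Theorem 3 (Optimality of the Lasso).** *Assume **H**, and let $\hat\beta$ be any efficient estimator.*

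1. *If $R<R(a,b_a)$, then $\sup_{\beta^*\in\Theta}e_R(\beta^*,X)\to1$ in probability.*
2. *If $R<R(a,1)$, then $\sup_{\beta^*\in\Theta}\mathbb E\,e_R(\beta^*,X)\to1$.*

*Both statements hold even for signals whose nonzero entries share one magnitude, with this magnitude, $\sigma$ and the groups known to the estimator.*

*Proof.* Scale so that $\sigma=1$. For the first part, $R(a,b)\to R(a,b_a)$ as $b\downarrow b_a$. We can therefore choose $b\in(b_a,1)$ and $\rho$ with $R<\rho^2<R(a,b)$. Since $n=O(k_1\log k_1)$, Theorem 1 and **H** give
$$\mathbb P_b\big(\|\hat\beta-\rho v\|^2\le R\big)\to0 .\tag{5}$$
Let $\Psi(X)=\min_v\,(1-e_R(\rho v,X))$, the minimum being over all possible $v$. Under $\mathbb P_b$ the noise is independent of $(v,X)$, so the expectation of $\Psi(X)$ is at most the left side of (5). By Proposition 3, this expectation also tends to zero for a standard Gaussian $X$. That proves the first part.

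For the second part, take $b=1$ and $R<\rho^2<R(a,1)$. Then $X$ is standard Gaussian and independent of $v$, and (5) gives the claim. ∎

Theorems 2 and 3 determine the best guarantees available in polynomial time. Some values, in units of $\sigma^2$, are:

| $n/(k\log(p/k))$ | $\le2$ | $4$ | $2e$ | $6$ | $10$ | $20$ |
|---|---|---|---|---|---|---|
| pointwise, $R(a,1)$ | $\infty$ | $1$ | $0.58$ | $0.5$ | $0.25$ | $0.11$ |
| uniform, $R(a,b_a)$ | $\infty$ | $\infty$ | $\infty$ | $15.4$ | $1.38$ | $0.31$ |

**Consequences for Nonconvex Methods.** Theorem 3 covers RepLasso run for polynomially many steps. It also covers reweighted and preconditioned Lasso methods, local solvers for concave penalties, and message passing.

Combined with Proposition 1, it limits every approach to the global minima path of [20]. Assume the grouped version of **H**, and let $\theta\ge p$ and $a\ge1/e$. Then, on a typical Gaussian design, no efficient algorithm reliably finds the global minimum of (P) at $\tau=\|\beta^*\|_1$ for all $\beta^*\in\Theta$. For $a\ge1$ this already fails for a signal fixed in advance. In the free case the same statements hold for best subset selection.

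**A Weaker Assumption.** Suppose **H** holds for just one value of $\gamma$, however large. For $\alpha>\gamma$, Theorem 1 applies whenever $\nu<1-\gamma/\alpha$. Theorem 3 then holds with the first argument of $R$ replaced by $(1-\gamma/\alpha)a$. Hardness of the spike problem in any single polynomial dimension thus gives the same sharp constants in the limit $\alpha\to\infty$.

## 6 Conclusion

On Gaussian designs with polynomial sparsity, any efficient improvement on the Lasso's guarantee would solve the spike problem from $O(k\log k)$ samples. If that is impossible, the best uniform guarantee is $\sigma^2R(a,b_a)$, and $2e$ is the computational threshold for uniform estimation. Theorems 1 and 2 are unconditional. Theorem 3 depends on **H**, for which we have proved only the low-degree analogue.

Three questions remain. The first is whether **H** follows from planted clique or lattice assumptions. The second is what replaces $R(a,b_a)$ when $k/p$ is a positive constant. The third concerns designs with strong correlation within groups, which motivated RepLasso. Our upper bound does not cover them, and efficient nonconvex methods may well have a strict advantage there.

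# Supplementary Material

## A Proofs of Section 3

### A.1 A Barrier Lemma

The following lemma is used for both Proposition 1 and Theorem 2. Put
$$W=\|w\|,\qquad g=X^\top w/W,\qquad \bar X=X-wg^\top/W .$$
Given $w$, the vector $g$ is standard Gaussian, and $\bar X$ is an independent standard Gaussian map into the $(n-1)$-dimensional space $w^\perp$. When $\bar Xh\ne0$, let
$$\zeta(h)=\bar X^\top\bar Xh/\|\bar Xh\|,\qquad\text{so that}\quad\langle\zeta(h),h\rangle=\|\bar Xh\| .$$

**Lemma 1 (Barrier).** *Fix $b\in(0,1)$. Let $\mathcal T$ be a deterministic family of sets of between $2$ and $2k$ variables, with $\limsup\frac2n\log|\mathcal T|<I(b)$. With probability $1-o(1)$, the following hold for all $T\in\mathcal T$.*

*(i) There is no set $F$ disjoint from $T$, with $|F|\le n$, and unit vector $h$ supported on $U=T\cup F$, such that*
$$\|\bar Xh\|^2=bn\quad\text{and}\quad\Delta(h):=\|g_F\|^2+\|\zeta(h)_U\|^2-\|\bar Xh\|^2\ge t_*^2|F| .$$

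*(ii) Every nonzero $h$ supported on $T$ has $\|\bar Xh\|^2>bn\|h\|^2$.*

*Proof.* Fix $T$, $F$ and a unit vector $h$ supported on $U$, and let $f=|F|$. The matrix $\bar X_U(I-hh^\top)$ is independent of $\bar Xh$. Hence $\zeta(h)_U$ equals $\|\bar Xh\|h$ plus an independent standard Gaussian vector orthogonal to $h$. It follows that $\|\bar Xh\|^2\sim\chi^2_{n-1}$ and $\Delta(h)\sim\chi^2_{f+|U|-1}$ are independent. Chernoff's bound gives
$$\Pr(\chi^2_{n-1}\le bn+k)\le e^{-nI(b)/2+O(k)},\qquad \Pr(\chi^2_d\ge x)\le\ell^{d/2}e^{-(1-1/\ell)x/2}.$$
For large $k$ we have $(1-1/\ell)t_*^2/2\ge\ell+\sqrt\ell$. Therefore
$$\Pr\big(\|\bar Xh\|^2\le bn+k,\ \Delta(h)\ge t_*^2f-k\big)\le\exp\Big(-\tfrac n2I(b)-f(\ell+\sqrt\ell)+O\big((k+f)\log\ell\big)\Big).\tag{6}$$

Next we pass to a net. By Gaussian concentration and a union bound, with probability $1-o(1)$ every submatrix of $\bar X$ with at most $2n$ columns has operator norm $O(\sqrt{n\ell})$. Suppose $h$ violates (i), and let $h'$ be a unit vector on $U$ with $\|h-h'\|\le\ell^{-3}$. Then
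$$\|\bar X(h-h')\|=O(\sqrt n\,\ell^{-5/2}),\qquad\|\zeta(h)_U-\zeta(h')_U\|=O(\sqrt n\,\ell^{-2}).$$
Both $\|\bar Xh\|^2$ and $\Delta(h)$ thus change by $O(n\ell^{-3/2})=o(k)$, so $h'$ satisfies the event in (6).

An $\ell^{-3}$-net of the unit sphere on $U$ needs at most $(3\ell^3)^{2k+f}$ points. The number of sets $F$ of size $f$ is at most $p^f/f!\le e^{f\ell+k}$. The union bound is therefore
$$|\mathcal T|\,e^{-nI(b)/2+O(k\log\ell)}\sum_{f\ge0}e^{-f(\sqrt\ell-O(\log\ell))}.$$
This tends to zero because $k\log\ell=o(n)$, which proves (i).

For (ii), take $F=\emptyset$. Since $\Delta\ge0$, part (i) shows that $\|\bar Xh\|^2$ never equals $bn$ on the unit sphere of $\mathbb R^T$. With probability $1-o(1)$ it exceeds $bn$ at every coordinate vector. The sphere is connected, so (ii) follows. ∎

### A.2 Proof of Proposition 1

Choose $b<b_{2a}$ with $4/b<R$. Apply Lemma 1(ii) to all sets of size $2k$, for which $\frac2n\log|\mathcal T|\to2a$. With probability $1-o(1)$, every $2k$-sparse $h$ has $\|Xh\|^2\ge bn\|h\|^2$, and every column of $X$ has squared norm at most $2n$.

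Let $\bar\beta$ be the estimate and $h=\bar\beta-\beta^*$. Since $\beta^*$ is feasible, $\|Xh\|\le2W$. For best subset selection this gives $\|h\|^2\le4W^2/(bn)$.

For $\Omega_{\theta,\mathcal G}$, let $\beta'$ be $\bar\beta$ with an entry of largest magnitude in each group set to zero. As $\theta/(m-1)\ge k$, feasibility gives
$$k\|\beta'\|_1\le\|\beta^*\|_1-\|\bar\beta\|_1\le\sqrt k\,\|h\| .$$
The vector $h-\beta'$ is $2k$-sparse, so
$$\|Xh\|\ge\sqrt{bn}\,(\|h\|-\|\beta'\|_1)-\sqrt{2n}\,\|\beta'\|_1\ge(1-o(1))\sqrt{bn}\,\|h\| .$$
In both cases $\|h\|^2\le R\sigma^2$ for all $\beta^*$ at once, on an event of probability $1-o(1)$. By Markov's inequality, the conditional probability of this event given $X$ tends to one in probability. ∎

### A.3 Proof of Proposition 2

We use Theorem 2.2 of [18]. Let $Y=V+Z'$, where $Z'$ is standard Gaussian and independent of a pair $(x,V)$ with finite moments, $x$ being scalar. Then every polynomial $f$ of degree at most $D$ satisfies
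$$(\mathbb E[xf(Y)])^2\le\mathbb E[f(Y)^2]\sum_{|\mathbf i|\le D}\frac{K_{\mathbf i}^2}{\mathbf i!}.\tag{7}$$
Here $\mathbf i$ is a multi-index, and $K_{\mathbf i}$ is the joint cumulant of $x$ and the entries of $V$ with multiplicities $\mathbf i$. Equivalently, $\sum_{\mathbf i}K_{\mathbf i}z^{\mathbf i}/\mathbf i!=\mathbb E[xe^{\langle z,V\rangle}]/\mathbb E[e^{\langle z,V\rangle}]$.

Consider the grouped case. Let $\xi=\mathbf 1_S$, $x=\xi_1$ and $c=\kappa/(1-\kappa)$. The matrix $Y=Z/\sqrt{1-\kappa}$ has the form above, with the rows of $V$ drawn from $\mathcal N(0,c(I-uu^\top))$. For an $N\times kM$ matrix $z$ with columns $z_i$, the generating function is
$$\frac{\mathbb E[xe^{-c\|zu\|^2/2}]}{\mathbb E[e^{-c\|zu\|^2/2}]}=\sum_{j\ge0}P_j(z),\qquad P_j(z)=\frac{(-c/2k)^j}{j!}\sum_{i_1,\dots,i_{2j}}C_j(i_1,\dots,i_{2j})\prod_{l=1}^jz_{i_{2l-1}}^\top z_{i_{2l}},$$
where $C_j(i_1,\dots,i_{2j})$ is the joint cumulant of $x,\ \xi_{i_1}\xi_{i_2},\dots,\xi_{i_{2j-1}}\xi_{i_{2j}}$.

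The terms of degree $2j$ in (7) sum to $(2j)!$ times the squared Frobenius norm of the symmetrized coefficient tensor of $P_j$. Before symmetrization this tensor is a multiple of $C_j\otimes I_N^{\otimes j}$, and symmetrization does not increase the norm. These terms therefore sum to at most
$$\frac{(2j)!}{j!^2}\Big(\frac c{2k}\Big)^{2j}N^j\|C_j\|_F^2\le\Big(\frac{c^2N}{k^2}\Big)^j\|C_j\|_F^2 .$$

To bound $\|C_j\|_F$, fix the list of groups that contain $i_1,\dots,i_{2j}$, and view the $j$ pairs as edges between groups. Different groups are independent. So the cumulant vanishes unless these edges form a connected graph containing the group of variable 1. Such a list involves $d\le j$ other groups, and there are at most $k^d(j+1)^{2j}$ lists for each $d$.

For a fixed list, expand the cumulant as a sum over partitions of products of moments. The absolute values of the coefficients sum to at most $(j+1)^{j+1}$. Regard each moment as a tensor indexed by positions within groups. A moment that involves $e$ groups and does not contain $x$ has $M^e$ nonzero entries, each equal to $M^{-e}$. Its squared norm is $M^{-e}$. The moment containing $x$, with $e$ other groups, has squared norm $M^{-e-2}$. Each product thus has squared norm at most $M^{-d-2}$, and
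$$\|C_j\|_F^2\le M^{-2}(j+1)^{4j+3}\max(1,k/M)^j .$$
For $1\le j\le D/2$ we have $j+1\le D$ and $(j+1)^3\le8^j$. Hence the sum in (7) is at most
$$M^{-2}\sum_{j\ge0}\Big(\frac{8c^2ND^4}{k\min(k,M)}\Big)^j=(1+o(1))M^{-2}.$$

The same bound holds for each of the $kM$ coordinates. Summing over them with the Cauchy–Schwarz inequality proves the grouped case. In the free case, generate $S$ by first drawing a uniformly random partition into $k$ equal groups. Apply the grouped bound conditionally on the partition, and average using Cauchy–Schwarz. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 3

The case $b=1$ is trivial. Otherwise let $c=1/b-1$. Given $v$, the likelihood ratio of $X$ against the standard Gaussian law $\mathbb Q$ is
$$L_v=b^{-n/2}e^{-c\|Xv\|^2/2}.$$
Under $\mathbb P_b$ we have $\log L_v=\frac n2I(b)+O_P(\sqrt n)$. Since $I(b)<a$, we can fix $\mu$ with $I(b)/a<\mu<1$. Put $\Lambda=\mu k\ell$ and
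$$L=\mathbb E_vL_v,\qquad\tilde L=\mathbb E_v\big[L_v\mathbf 1\{L_v\le e^\Lambda\}\big].$$
Then $\tilde L\le L$ and $\mathbb E_{\mathbb Q}\tilde L\to1$. It suffices to show that $\mathbb E_{\mathbb Q}\tilde L^2\le1+o(1)$, since this implies $L\to1$ in $L^1(\mathbb Q)$.

Take $v,v'$ with $\langle v,v'\rangle=q$, and put $\omega=1/(1+q^2)$. A Gaussian integral gives
$$\mathbb E_{\mathbb Q}(L_vL_{v'})^\omega=\left(\frac{(1+c)^{2\omega}}{1+2\omega c+\omega^2(1-q^2)c^2}\right)^{n/2}.$$
As $1\le2\omega\le2$, Taylor's theorem gives $(1+c)^{2\omega}\le1+2\omega c+\omega(2\omega-1)c^2$. Moreover $\omega(2\omega-1)=\omega^2(1-q^2)$. The integral is therefore at most one. Using the truncation for the remaining powers,
$$\mathbb E_{\mathbb Q}\tilde L^2\le\mathbb E_{v,v'}\exp\Big(\frac{2q^2}{1+q^2}\Lambda\Big)\le\mathbb E_{v,v'}\exp\big(\Lambda\min(2q^2,|q|)\big),$$
with $v,v'$ independent.

Let $J$ be the size of the intersection of their supports. Given $J$, the number $kq$ is a sum of $J$ random signs. If $J\le k/\ell^2$, comparison with Gaussian moments gives
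$$\mathbb E[e^{2\Lambda q^2}\mid J]\le(1-4\Lambda J/k^2)^{-1/2}\le(1-4/\ell)^{-1/2}\to1 .$$
In both families, $\Pr(J\ge j)\le\binom kjm^{-j}\le(ek/(jm))^j$. Since $|q|\le J/k$, larger intersections contribute at most
$$\sum_{j>k/\ell^2}\big(e\,\ell^2m^{\mu-1}\big)^j\to0 .\qquad∎$$

## C Proofs of Section 5

### C.1 Proof of Theorem 2

For a design with a continuous distribution, almost surely the Lasso solution is unique for all $y$ and $\lambda>0$, has at most $n$ nonzero entries, and is continuous in $\lambda$ [19]. It satisfies $\|X^\top r\|_\infty\le\lambda$, with $X_j^\top r=\lambda\,\mathrm{sgn}(\hat\beta_j)$ on its support. We use the notation of Appendix A.1.

*Step 1: the good event.* Choose $b>a$ with $R(a,b)<R$, taking $b<b_a$ for the uniform claim and $b<1$ for the pointwise claim. Let $S$ be a set of size $k$ containing the support of $\beta^*$. Put
$$E=\{j:|g_j|\ge t_*\},\qquad T=S\cup E .$$
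We have $\mathbb E\|g_E\|^2=O(p\,t_*e^{-t_*^2/2})=o(k)$. So with probability $1-o(1)$, $\|g_E\|^2\le k$ and hence $|E|\le k/\ell$.

For the uniform claim, let $\mathcal T$ contain all sets of size between $k$ and $k+k/\ell$. Then $\log|\mathcal T|\le k\ell+O(k)$, and $I(b)>a$. For the pointwise claim, keep only the sets that contain $S$. Then $\log|\mathcal T|=O(k)$, and $I(b)>0$. Lemma 1 applies in both cases.

We work on the event where its conclusions hold, $\|g_E\|^2\le k$, and $W^2=(1+o(1))n\sigma^2$. In the uniform case this event does not depend on $\beta^*$, and its conditional probability given $X$ tends to one in probability.

We also require $\|g_S\|^2\le k\sqrt\ell$. With probability $1-o(1)$, all columns of $X$ have squared norm at most $2n$. In that case $\mathbb E[\|g_S\|^2\mid X]=\|X_S\|_F^2/n\le2k$ for every $S$. The requirement then fails with conditional probability at most $2/\sqrt\ell$, uniformly in $\beta^*$. On these events,
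$$A:=t_*\sqrt{|T|}+\|g_T\|\qquad\text{satisfies}\qquad A^2=(a+o(1))n .$$

*Step 2: an invariant of the path.* For $\lambda>\hat\lambda$ we have $\lambda>t_*\|r\|$. Write
$$h=\hat\beta(\lambda)-\beta^*,\qquad Q=\|\bar Xh\|,\qquad x=W-\langle g,h\rangle,\qquad F=\mathrm{supp}\,\hat\beta(\lambda)\setminus T .$$
Then $r=xw/W-\bar Xh$ and $\|r\|^2=x^2+Q^2$. We claim that
$$Q^2\ge bn\|h\|^2\qquad\text{for all }\lambda>\hat\lambda.\tag{8}$$
The set of $\lambda$ satisfying (8) is closed in $(\hat\lambda,\infty)$. It contains all large $\lambda$ by Lemma 1(ii), because there $h=-\beta^*$. It remains to show that it is open. This is clear where the inequality is strict.

Suppose equality holds with $h\ne0$. Let $\zeta=\zeta(h)$, so that $X^\top r=xg-Q\zeta$. For $j\in F$ we have $h_j=\hat\beta_j(\lambda)$, and so
$$\mathrm{sgn}(h_j)\,(xg_j-Q\zeta_j)=\lambda\ge t_*\sqrt{x^2+Q^2}.$$
By Cauchy–Schwarz, $g_j^2+\zeta_j^2\ge t_*^2$. Since $|g_j|<t_*$, the same display gives $h_j\zeta_j\le0$. Therefore
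$$Q=\langle\zeta,h\rangle\le\langle\zeta_T,h_T\rangle\le\|\zeta_T\|\,\|h\| .$$
Together these give $\Delta(h/\|h\|)\ge t_*^2|F|$, which contradicts Lemma 1(i).

Suppose instead that $h=0$. Then $r=w$, and $|X_j^\top r|=W|g_j|<\lambda$ for all $j\notin T$. These variables stay inactive for nearby $\lambda$. There $h$ is supported on $T$, and Lemma 1(ii) gives (8). The claim is proved.

If $\hat\lambda$ were zero, then $r\to0$ as $\lambda\to0$, and so $Q\to0$. By (8), $h\to0$, and hence $r\to w\ne0$, a contradiction. Thus $\hat\lambda>0$. By continuity, $\hat\lambda=t_*\|r(\hat\lambda)\|$ and (8) holds at $\hat\lambda$.

*Step 3: the error at the stopping point.* Let $\lambda=\hat\lambda$. We may assume $h\ne0$, so that $Q>0$. The optimality conditions, with $|\langle g,h\rangle|\le\|g_T\|\|h\|+t_*\|h_F\|_1$, give
$$\frac{\langle r,Xh\rangle}{\|r\|}\ge t_*\|h_F\|_1-t_*\|h_T\|_1\ge|W-x|-A\|h\| .$$
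Also $\langle r,Xh\rangle=\langle r,w\rangle-\|r\|^2=Wx-\|r\|^2$. Hence $A\|h\|\ge\phi(x)$, where
$$\phi(x)=\sqrt{x^2+Q^2}-\frac{Wx}{\sqrt{x^2+Q^2}}+|W-x| .$$
For $x\ne W$,
$$\phi'(x)=\frac{x}{\sqrt{x^2+Q^2}}-\frac{WQ^2}{(x^2+Q^2)^{3/2}}+\mathrm{sgn}(x-W).$$
This is nonpositive for $x<W$. For $x>W$ it is nonnegative, because the second fraction is then at most one. So $\phi$ is smallest at $W$, and
$$A\|h\|\ge\frac{Q^2}{\sqrt{W^2+Q^2}} .$$
The right side increases with $Q$. Substituting (8) and squaring gives $A^2(W^2+bn\|h\|^2)\ge b^2n^2\|h\|^2$. Since $A^2/n\to a<b$, this rearranges to
$$\|h\|^2\le\frac{(A^2/n)(W^2/n)}{b\,(b-A^2/n)}=(1+o(1))\,\sigma^2R(a,b),$$
which is below $R\sigma^2$ for large $k$. ∎
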